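\documentclass[pre,amsmath,amssymb]{revtex4}

\def\C{{\bf C}}
\def\M{{\bf M}}
\def\G{{\bf G}}
\def\I{{\bf I}}
\def\U{{\bf U}}
\def\e{{\bf e}}
\def\vv{{\bf v}}
\def\uu{{\bf u}}
\def\one{{\bf 1}}
\def\tr{{\rm tr}}
\def\T{{\dagger}}
\def\ve{\varepsilon}
\def\kopt{\kappa_2^{\rm opt}}
\def\kTA{\kappa_2^{\rm TA}}

\begin{document}

\title{Universal near-optimality of the time averaged mean square displacement\\ for Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The time averaged (TA) mean square displacement (MSD) is unbiased for every process with stationary increments, whereas the quadratic forms known to outperform it are tied to a particular model. We determine how much variance can be saved without giving up this model-free property. The results cover all Gaussian processes with stationary increments at finite length $N$, with no assumption on spectrum or memory. First, we express the smallest achievable variance through the Szeg\H{o} quadrature of the process and the power dissipated in a resistor network. At unit lag, an explicit tridiagonal form shows that the quadrature weights and the drift determine this variance within a factor $3$. Second, for centered processes and lags up to $N/2$, the largest possible gain over the TA MSD is of exact order $\min\{N,\ln(N\rho)/\ln\ln(N\rho)\}$, where $\rho$ is the signal-to-noise ratio. Third, no non-negative model-free quadratic form gains more than a factor $\pi^2/4$, for any centered process and any lag.
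\end{abstract}

\maketitle

\section{Introduction}

A tracer in a living cell, a bead in a complex fluid or an atomic clock often provides one record only, and the law that produced this record is rarely known in advance. One usually computes the time averaged (TA) mean square displacement (MSD) first and chooses a model afterwards. When the model is prescribed, this procedure can be wasteful \cite{Qian91,Michalet12}. Grebenkov \cite{Grebenkov13} quantified the waste by minimizing the variance of a quadratic form of a given Gaussian process at fixed mean. For a centered process of $N$ steps, the smallest relative variance is $2/N$. By comparison, the TA MSD of fractional Brownian motion (fBm) with Hurst exponent $H>3/4$ has relative variance of order $N^{4H-4}$ \cite{Deng09}. As pointed out in \cite{Grebenkov13}, however, the mean of the optimal form still has to be related to physical parameters. The mean of the TA MSD is the MSD, whatever the process. Can one keep this property and reduce the variance? By how much? What replaces the benchmark $2/N$?

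We consider a trajectory $x_0,\ldots,x_N$, with $N\geq3$, whose increments $v_k=x_k-x_{k-1}$ are Gaussian and stationary. The vector $\vv=(v_1,\ldots,v_N)^\T$ thus has mean $\mu\one$, where $\mu$ is the drift and $\one=(1,\ldots,1)^\T$, and a positive definite Toeplitz covariance matrix $\C$. We call any such pair $(\mu,\C)$ a process. Given a real polynomial $a(z)=\sum_j a_jz^j$ of degree $n-1<N$, we set
\begin{equation}
y_k=\sum_{j=0}^{n-1}a_jv_{k+j},\qquad
\theta=\langle y_k^2\rangle,\qquad
\chi_{\rm TA}=\frac1L\sum_{k=1}^{L}y_k^2,\qquad L=N-n+1 .
\end{equation}
For $a(z)=1+z+\ldots+z^{n-1}$, $\theta$ is the MSD at lag $n$ and $\chi_{\rm TA}$ is the TA MSD. Second differences of the positions give, up to normalization, the Allan variance \cite{Allan66}. In both cases all zeros of $a$ lie on the unit circle.

An estimator $\chi(\vv)$, quadratic or not, is called {\it model-free} if $\langle\chi\rangle=\theta$ for every process. For a given process, let $\kTA$ be the variance of $\chi_{\rm TA}$, and let $\kopt$ be the smallest variance of a model-free estimator. This comparison favors the competitor, which may be tuned to the true process as long as it stays unbiased for all the others.

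Earlier results mostly concern the limit $N\to\infty$ with a fixed lag and a fixed, sufficiently regular spectral density. Time averages are then efficient if the density is treated as an unknown function \cite{Hasminskii86,Ginovyan88}. They are usually inefficient within parametric models \cite{Porat87,Kakizawa94}, for which better estimators exist (see, e.g., \cite{Sabel14}). At finite $N$, the locally best quadratic estimator is given by Rao's linear equations \cite{Rao71}, but these do not reveal how large its variance is. Error bounds for Toeplitz matrices \cite{Eldar19,Klockmann23} are optimal, at best, for the worst member of a class, and the recent bound for time averages in \cite{Odajima26} concerns parametric Langevin dynamics. We are not aware of a comparison between $\kTA$ and $\kopt$ that holds for each process at finite $N$, including long memory, spectral lines and lags comparable to $N$.

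In this paper, we give such a comparison. We first compute $\kopt$ and show that, at unit lag, it is given within a factor $3$ by a simple sum of squares (Theorem 1). We then prove that, for a centered process recorded with noise, the largest possible ratio $\kTA/\kopt$ at lags up to $N/2$ grows exactly as $\ln N/\ln\ln N$ (Theorem 2). For fBm this ratio is bounded, so that the polynomial gain found in \cite{Grebenkov13} rests entirely on trusting the model. Finally, if the competitor is a non-negative quadratic form, as is natural for a mean square, the gain never exceeds $\pi^2/4$ (Theorem 3). Throughout, $c$ and $K$ are positive universal constants and $\|\cdot\|$ is the operator norm.

\section{Model-free quadratic forms}
\label{sec:forms}

In this section, we reduce the problem to quadratic forms and introduce a suitable spectral representation. Let $\e(\omega)\in{\mathbb C}^N$ have the components $e^{i(k-(N+1)/2)\omega}$, $k=1,\ldots,N$, and let $\phi(\omega)=|a(e^{i\omega})|^2$. If $\C=\int\e\e^\T d\nu$ with a spectral measure $\nu$, then $\theta=\int\phi\,d\nu+\mu^2\phi(0)$. Since $\nu$ is an arbitrary even measure, the form $\vv^\T\M\vv$ with a real symmetric matrix $\M$ is model-free if and only if
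\begin{equation}
\label{eq:constraint}
\e(\omega)^\T\M\,\e(\omega)=\phi(\omega)\qquad\textrm{for all real }\omega .
\end{equation}

Now let $\chi$ be any model-free estimator with finite variance under the process $(\mu,\C)$. Put $\uu=\vv-\mu\one$, and write the orthogonal projection of $\chi$ onto polynomials of degree at most two as
\begin{equation}
\label{eq:projection}
\theta+{\bf b}^\T\uu+\uu^\T\M\uu-\tr(\M\C).
\end{equation}
The variance of $\chi$ is at least that of this projection, namely ${\bf b}^\T\C{\bf b}+2\tr((\M\C)^2)$. The Gaussian likelihood ratio is differentiable in $L^2$ with respect to the mean and the covariance, and its derivatives are polynomials of degree at most two. Hence $\langle\chi\rangle$ has the same derivatives at $(\mu,\C)$ as the mean of (\ref{eq:projection}).

Varying $\C$ in the direction ${\rm Re}\,\e(\omega)\e(\omega)^\T$ shows that $\M$ obeys Eq.~(\ref{eq:constraint}). Varying $\mu$ gives ${\bf b}^\T\one=2\mu\phi(0)$. By the Cauchy-Schwarz inequality, ${\bf b}^\T\C{\bf b}\geq4\mu^2\lambda_0\phi(0)^2$, where
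\begin{equation*}
\lambda_0=(\one^\T\C^{-1}\one)^{-1}
\end{equation*}
is the variance of the best linear estimator $\hat\mu=\lambda_0\one^\T\C^{-1}\vv$ of the drift. Conversely, let $\M$ obey Eq.~(\ref{eq:constraint}). The estimator $\uu^\T\M\uu+\phi(0)(2\mu\hat\mu-\mu^2)$, in which $\mu$ and $\C$ are frozen, is model-free and attains both lower bounds. Therefore
\begin{equation}
\label{eq:reduction}
\kopt=4\mu^2\lambda_0\phi(0)^2+\min_{\M}\,2\tr((\M\C)^2),
\end{equation}
with the minimum taken under the constraint (\ref{eq:constraint}). This is the Cram\'er-Rao bound. Complex Hermitian matrices may be admitted in Eq.~(\ref{eq:reduction}). Indeed, taking the real part of $\M$ preserves the constraint because $\phi$ is even, and it does not increase $\tr((\M\C)^2)$, which is convex and invariant under conjugation.

The eigenvectors of $\C$ are poorly adapted to the constraint, and we use instead Carath\'eodory's theorem \cite{Grenander58}. It states that a non-negative definite $N\times N$ Toeplitz matrix of rank $r<N$ is, in a unique way, a combination with positive weights of $r$ matrices $\e(\omega)\e(\omega)^\T$ whose frequencies are distinct modulo $2\pi$. The matrix $\C-\lambda_0\one\one^\T$ is of this kind with $r=N-1$, so that
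\begin{equation}
\label{eq:quadrature}
\C=\sum_{q=0}^{N-1}\lambda_q\,\e_q\e_q^\T,\qquad
\e_q=\e(\omega_q),\qquad 0=\omega_0<\omega_1<\ldots<\omega_{N-1}<2\pi .
\end{equation}
The frequency $0$ is not repeated because $\C$ is invertible. By uniqueness, the weighted set of frequencies is symmetric under $\omega\to-\omega$ modulo $2\pi$. The $\omega_q$ and $\lambda_q$ are the nodes and weights of a Szeg\H{o} quadrature \cite{Jones89}; the same theorem underlies Pisarenko's harmonic retrieval \cite{Pisarenko73}. We write
\begin{equation*}
w_q=\lambda_q\,\phi(\omega_q)
\end{equation*}
for the contribution of the $q$-th frequency to $\theta$.

\section{Optimal model-free form}
\label{sec:optimal}

Since the $\e_q$ form a basis, a Hermitian matrix $\M$ is determined by the Hermitian matrix $\G$ with elements $G_{qr}=\e_q^\T\M\e_r$, and
\begin{equation}
\label{eq:cost}
\tr((\M\C)^2)=\sum_{q,r}\lambda_q\lambda_r|G_{qr}|^2 .
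\end{equation}
To rewrite the constraint, we introduce
\begin{equation*}
s_q(z)=\sin\frac{z-\omega_q}{2},\qquad
p(z)=\prod_qs_q(z),\qquad
d_q=\prod_{r\ne q}s_r(\omega_q),\qquad
\ell_q(z)=\frac{p(z)}{d_q\,s_q(z)} .
\end{equation*}
The $\ell_q$ are the Lagrange interpolation functions in the span of the components of $\e(\omega)$. Thus $\e(\omega)=\sum_q\ell_q(\omega)\e_q$, and Eq.~(\ref{eq:constraint}) reads $\sum_{q,r}G_{qr}\ell_q\ell_r=\phi$. The imaginary part of $\G$ drops out of this equation and only increases (\ref{eq:cost}), so we take $\G$ real. Dividing by $p^2$, we get
\begin{equation}
\label{eq:fractions}
\sum_{q,r}\frac{G_{qr}}{d_qd_r\,s_q(z)s_r(z)}=\frac{\phi(z)}{p(z)^2}.
\end{equation}

Both sides are meromorphic and $2\pi$-periodic. They vanish as $|{\rm Im}\,z|\to\infty$, because the trigonometric polynomial $\phi$ has degree less than $N$. By Liouville's theorem, they coincide if and only if their principal parts coincide at every $\omega_q$. The double poles give $G_{qq}=\phi(\omega_q)$. Since $s_q^{-2}$ has no residue, the simple poles give
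\begin{equation}
\label{eq:Kirchhoff}
\sum_{r\ne q}J_{qr}=\beta_q,\qquad
J_{qr}\equiv\frac{4G_{qr}}{d_qd_r\,s_r(\omega_q)}=-J_{rq},
\end{equation}
where
\begin{equation*}
\beta_q=\mathop{\rm Res}_{z=\omega_q}\frac{\phi}{p^2}
=\frac{4}{d_q^2}\biggl[\phi'(\omega_q)-\phi(\omega_q)\sum_{r\ne q}\cot\frac{\omega_q-\omega_r}{2}\biggr].
\end{equation*}

Equation (\ref{eq:Kirchhoff}) is Kirchhoff's law for currents $J_{qr}$ flowing between $N$ nodes with sources $\beta_q$. In Eq.~(\ref{eq:reduction}), the drift and the diagonal of $\G$ contribute the fixed amount
\begin{equation}
\label{eq:B}
B=2\sum_qw_q^2+4\mu^2\lambda_0\phi(0)^2 .
\end{equation}
The other elements contribute the dissipated power $\sum_{q<r}R_{qr}J_{qr}^2$, with resistances $R_{qr}=\frac14\lambda_q\lambda_r[d_qd_rs_r(\omega_q)]^2$. By Thomson's principle, the minimum is reached for the electrical currents:
\begin{equation}
\label{eq:exact}
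\kopt=B+\boldsymbol\beta^\T{\cal L}^{+}\boldsymbol\beta ,
\end{equation}
where ${\cal L}^+$ is the pseudo-inverse of the graph Laplacian with conductances $1/R_{qr}$.

\subsection*{Sub-optimal tridiagonal matrix}

Both the sources and the resistances can vary exponentially from node to node, so that the size of the last term in Eq.~(\ref{eq:exact}) is not apparent. We show that at unit lag ($\phi=1$) it never exceeds $2B$. It is enough to let the current flow between neighboring frequencies on the circle.

Put $\omega_N=2\pi$ and identify the indices $N$ and $0$; this affects only the signs of $s_0$ and of the $d_q$. Let $x$ be the midpoint of the gap $(\omega_q,\omega_{q+1})$, let $2h$ be its length, and define the real number
\begin{equation*}
F_q=\frac1{2\pi}\int_{-\infty}^\infty\frac{dy}{p(x+iy)^2}.
\end{equation*}
The residue theorem gives $\beta_q=F_q-F_{q-1}$. Hence Eq.~(\ref{eq:Kirchhoff}) is solved by $J_{q,q+1}=F_q$, with no current between non-neighbors.

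To bound the resulting elements of $\G$, we factor $p=\pm s_qs_{q+1}g$, where $g$ is the product of the other $N-2$ sines. Then
\begin{equation}
\label{eq:Gq}
|G_{q,q+1}|=\tfrac14\sin^3h\;|g(\omega_q)g(\omega_{q+1})|\;|F_q| .
\end{equation}
The function $\ln|g|$ is concave on the gap, so that $|g(\omega_q)g(\omega_{q+1})|\leq g(x)^2$. Moreover, $|s_r(x+iy)|^2=s_r(x)^2+\sinh^2(y/2)$ for every $r$. It follows that $|g(x+iy)|\geq|g(x)|$ and
\begin{equation*}
|F_q|\leq\frac1{2\pi g(x)^2}\int_{-\infty}^\infty\frac{dy}{[\sin^2(h/2)+y^2/4]^2}
=\frac{1}{2g(x)^2\sin^3(h/2)} .
\end{equation*}
All the other frequencies thus cancel from Eq.~(\ref{eq:Gq}):
\begin{equation}
\label{eq:key}
|G_{q,q+1}|\leq\cos^3(h/2)\leq1 .
\end{equation}
We have obtained a cyclic tridiagonal matrix $\G$ with unit diagonal and $\|\G\|\leq3$, which depends on the frequencies but not on the weights. By Eq.~(\ref{eq:cost}),
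\begin{equation}
\label{eq:three}
\tr((\M\C)^2)\leq\sum_q\lambda_q^2+2\sum_q\lambda_q\lambda_{q+1}\leq3\sum_q\lambda_q^2 .
\end{equation}
This proves the first result.

\medskip\noindent
{\bf Theorem 1.} {\it For every process and every polynomial $a$, the smallest variance of a model-free estimator is given by Eq.~(\ref{eq:exact}); in particular, $\kopt\geq B$. For the MSD at unit lag,
\begin{equation}
\label{eq:benchmark}
B\leq\kopt\leq3B,\qquad B=2\sum_{q=0}^{N-1}\lambda_q^2+4\mu^2\lambda_0 .
\end{equation}}

For a centered process, the benchmark $2/N$ is therefore replaced by $B/\theta^2=2/N_{\rm eff}$, where $N_{\rm eff}=(\sum_q\lambda_q)^2/\sum_q\lambda_q^2$ is the participation number of the weights. The two benchmarks coincide only when all weights are equal. Equation (\ref{eq:benchmark}) concerns the mean square of an arbitrary stationary Gaussian sequence. It therefore applies at any lag (with $L\geq3$) if the sequence $y_k$ is taken as the data.

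\subsection*{Biased estimators}

Allowing a bias does not remove the barrier $B$. Let $S^2=\sum_qw_q^2$ and $t_q=w_q/(2S)$. Consider a second process with the same frequencies, with weights $\lambda_q(1+t_q)$, and with drift $\mu'$ obtained by moving $\mu$ away from zero by $\sqrt{\lambda_0}/2$. Its covariance matrix is real by symmetry and lies between $\C$ and $\frac32\C$. Its Kullback-Leibler divergence from the first process is
\begin{equation*}
\frac12\sum_q[t_q-\ln(1+t_q)]+\frac{(\mu'-\mu)^2}{2\lambda_0}\leq\frac1{16}+\frac18 .
\end{equation*}
By Pinsker's inequality, the total variation distance between the two processes is less than $1/3$. Their values of $\theta$ differ by at least $S/2+|\mu|\sqrt{\lambda_0}\,\phi(0)\geq\sqrt{B/8}$. Consequently, {\it every estimator has a squared error of at least $B/32$, with probability at least $1/3$, for one of these two processes.}

\section{Comparison with TA MSD}
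\label{sec:TA}

The drift adds to $\kTA$ the term $4\mu^2\phi(0)\,{\rm var}(\bar y)$, where $\bar y$ is the average of the $y_k$. Comparing it with the last term of Eq.~(\ref{eq:B}) amounts to comparing two linear estimators of a mean, $\bar y/a(1)$ and $\hat\mu$. This is a separate, classical problem \cite{Adenstedt74,Ginovyan26}. In this section we therefore assume that $\mu\phi(0)=0$. This covers the MSD of centered processes, and the Allan variance with any drift.

\subsection{Arbitrary estimators}

Let $\tilde\e(\omega)$ be the analog of $\e(\omega)$ with $L$ components, and let $\boldsymbol\Gamma$ be the Gram matrix of the $N$ unit vectors $\tilde\e(\omega_q)/\sqrt L$. The covariance matrix of the $y_k$ is $\sum_qw_q\tilde\e(\omega_q)\tilde\e(\omega_q)^\T$. Using $2w_qw_r\leq w_q^2+w_r^2$ and $(\boldsymbol\Gamma^2)_{qq}\leq\|\boldsymbol\Gamma\|\,\Gamma_{qq}$, we find
\begin{equation}
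\label{eq:TAbound}
\kTA=2\sum_{q,r}w_qw_r|\Gamma_{qr}|^2\leq\|\boldsymbol\Gamma\|\,B .
\end{equation}
The time average can thus lose much only if many frequencies crowd together below the Fourier resolution. Let $Q$ be the largest number of frequencies $\omega_q$ in a closed arc of length $1/N$. In Appendix~\ref{sec:crowding}, we show that
\begin{equation}
\label{eq:crowding}
\|\boldsymbol\Gamma\|\leq10\,Q\,N/L,\qquad (Q!)^2\leq\|\C\|\,\|\C^{-1}\| .
\end{equation}

Because of the factorial, even a very weak noise prevents strong crowding. Suppose that the positions are recorded with independent Gaussian errors of variance $\ve^2$. Then $\C=\C_0+\ve^2\boldsymbol\Delta$. Here $\C_0$ is an arbitrary non-negative definite Toeplitz matrix with diagonal elements $\sigma^2$, and $\boldsymbol\Delta$ is the tridiagonal matrix with elements $-1,2,-1$. We call $\rho=\sigma^2/\ve^2$ the signal-to-noise ratio. The eigenvalues of $\boldsymbol\Delta$ lie between $N^{-2}$ and $4$. For $\rho\geq1$, Eq.~(\ref{eq:crowding}) thus gives $(Q!)^2\leq N^2(N\rho+4)\leq(N\rho)^4$. Together with $Q\leq N$, this proves the upper bounds in the following statement. The lower bound is proved in Appendix~\ref{sec:sharp}.

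\medskip\noindent
{\bf Theorem 2.} {\it If $\mu\phi(0)=0$ and $n\leq N/2$, then $\kTA\leq20\,Q\,B\leq20\,Q\,\kopt$. Moreover, for all $N\geq3$ and $\rho\geq1$ with $N\rho\geq16$, the TA MSD satisfies
\begin{equation}
\label{eq:loglaw}
c\,\Lambda\leq\sup\frac{\kTA}{\kopt}\leq K\Lambda,\qquad
\Lambda=\min\biggl\{N,\ \frac{\ln(N\rho)}{\ln\ln(N\rho)}\biggr\},
\end{equation}
where the supremum is over all centered processes with signal-to-noise ratio $\rho$ and all lags $n\leq N/2$. The lower bound holds already for $n=1$.}
\medskip

Since $\kTA$ is compared directly with $B$, the upper bound also limits biased estimators, in the sense of Sec.~\ref{sec:optimal}.

The bounds extend to the higher cumulant moments studied in \cite{Grebenkov13}. For $\mu=0$, a quadratic form has $\kappa_m=2^{m-1}(m-1)!\,\tr({\bf A}^m)$, where $A_{qr}=\sqrt{\lambda_q\lambda_r}\,G_{qr}$. For a model-free form, the diagonal elements of ${\bf A}$ are the $w_q$. For even $m$, Jensen's inequality then gives
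\begin{equation*}
\kappa_m\geq B_m\equiv2^{m-1}(m-1)!\sum_qw_q^m .
\end{equation*}
By H\"older's inequality for Schatten norms, the tridiagonal form has $\kappa_m\leq3^mB_m$, and the time average has $\kappa_m\leq\|\boldsymbol\Gamma\|^mB_m$.

\subsection{Fractional Brownian motion}

For regular spectra there is no crowding. A periodic weight $W$ is called doubling if doubling the length of any interval about its center multiplies its $W$-mass by at most a fixed constant. For such a weight, Mastroianni and Totik \cite{Mastroianni00} proved that
\begin{equation}
\label{eq:MT}
\int|f'|^2W\,d\omega\leq b^2N^2\int|f|^2W\,d\omega
\end{equation}
for all trigonometric polynomials $f$ of degree at most $N$, with $b$ independent of $N$. After multiplication by $e^{i\omega/2}$ and an increase of $b$, this covers half-integer frequencies as well.

Separation of quadrature nodes is a known property of doubling weights \cite{Mastroianni10}, and it can be derived here directly. Suppose that the spectral density of the increments obeys (\ref{eq:MT}). Taking $f=\ell_q$ and evaluating both integrals by Eq.~(\ref{eq:quadrature}), we get $\lambda_r\ell_q'(\omega_r)^2\leq b^2N^2\lambda_q$. We multiply this by the same inequality with $q$ and $r$ exchanged. Since $\ell_q'(\omega_r)=d_r/(2d_qs_q(\omega_r))$ for $r\neq q$, the result is $2|s_q(\omega_r)|\geq1/(bN)$. Hence $Q\leq b+1$.

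The increments of fBm and of the measurement noise have spectral densities comparable to $|\omega|^{1-2H}$ and $\omega^2$ on $[-\pi,\pi]$. Both are doubling, and the inequality (\ref{eq:MT}) is preserved when weights are added. Centered fBm with noise therefore satisfies
\begin{equation}
\kTA\leq K_H\,\kopt\qquad(n\leq N/2),
\end{equation}
where $K_H$ depends only on $H\in(0,1)$, and not on $N$, $n$, $\sigma$ or $\ve$. In particular, every model-free estimator shares the slow decay of the variance for $H>3/4$.

\subsection{Non-negative quadratic forms}

We finally restrict the competitor, and drop all conditions on the noise and the lag. Assume that all zeros of $a$ lie on the unit circle, and let $\M$ be a non-negative definite solution of Eq.~(\ref{eq:constraint}).

Each component of $\M^{1/2}\e(\omega)$ is, up to a phase factor, a polynomial of degree less than $N$ in $z=e^{i\omega}$. By Eq.~(\ref{eq:constraint}), it is bounded by $|a(z)|$ on the unit circle. It therefore vanishes at each zero of $a$ to at least the same order, and so is divisible by $a$. This means that
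\begin{equation*}
\M^{1/2}\e(\omega)=a(e^{i\omega})\,e^{-i(n-1)\omega/2}\,\U(\omega),\qquad|\U(\omega)|=1,
\end{equation*}
where the vector $\U$ contains only frequencies of modulus at most $(L-1)/2$.

Bernstein's inequality, applied to the scalar product of $\U$ with any fixed unit vector, gives $|\U'|\leq L/2$. A curve that moves on the unit sphere at this speed turns by an angle of at most $L|t|/2$ in time $t$. Hence
\begin{equation}
\label{eq:speed}
|\U(\omega)^\T\U(\omega+t)|^2\geq\cos^2(Lt/2)\qquad(|t|\leq\pi/L).
\end{equation}
This is the geometric argument behind the quantum speed limit \cite{Mandelstam45}. Here it shows that a non-negative form cannot separate crowded frequencies.

In Appendix~\ref{sec:minorant}, we construct a function $\psi(t)=\sum_j\psi_je^{ijt}$ that vanishes for $\pi/L\leq|t|\leq\pi$, does not exceed $\cos^2(Lt/2)$ for $|t|\leq\pi/L$, and has
\begin{equation}
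\label{eq:psi}
\psi_j\geq\frac{4}{\pi^2L}\max\{0,\,1-|j|/L\}\qquad\textrm{for all integers }j .
\end{equation}
Let $c_j=\sum_qw_qe^{ij\omega_q}$. For $|j|<L$ these are the autocovariances of the $y_k$, so that $\kTA=\frac2L\sum_{|j|<L}(1-|j|/L)\,c_j^2$. Equations (\ref{eq:cost}), (\ref{eq:speed}) and (\ref{eq:psi}) now yield
\begin{equation*}
2\tr((\M\C)^2)=2\sum_{q,r}w_qw_r|\U(\omega_q)^\T\U(\omega_r)|^2
\geq2\sum_{q,r}w_qw_r\,\psi(\omega_q-\omega_r)
=2\sum_j\psi_j|c_j|^2\geq\frac4{\pi^2}\,\kTA .
\end{equation*}

The same bound applies to any model-free estimator that is a convex function of $\vv$. By Jensen's inequality, its mean does not decrease when a non-negative definite matrix is added to $\C$. The matrix $\M$ in Eq.~(\ref{eq:projection}), which is the gradient of this mean with respect to $\C$, is therefore non-negative definite. We have proved the following.

\medskip\noindent
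{\bf Theorem 3.} {\it Let all zeros of $a$ lie on the unit circle, as they do for the MSD at any lag $1\leq n\leq N$. Let $\chi$ be a model-free estimator that is a non-negative quadratic form or, more generally, a convex function. Then, for every process with $\mu\phi(0)=0$,
\begin{equation}
\kTA\leq\frac{\pi^2}{4}\,{\rm var}(\chi).
\end{equation}}

The constant cannot be lowered below $1.45$. To see this, take $n=1$, the form $\chi=(v_1^2+v_N^2)/2$, and autocovariances $\cos(jt/N)$ with an arbitrarily weak white noise added. As $N\to\infty$, the ratio of the variances tends to $(1+t^{-2}\sin^2t)/(1+\cos^2t)$, which exceeds $1.45$ at $t=1.37$.

\section*{Conclusion}

We studied the estimators of the MSD that remain unbiased for all Gaussian processes with stationary increments. In the basis given by the Szeg\H{o} quadrature, unbiasedness becomes Kirchhoff's law, and the excess variance becomes a dissipated power. The estimate (\ref{eq:key}), which holds for any configuration of frequencies, then yields the explicit benchmark (\ref{eq:benchmark}).

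These results justify the common use of the TA MSD. Among non-negative model-free forms, this single estimator is within a factor $\pi^2/4$ of the best one, simultaneously for all centered processes and all lags. A quadratic form can gain more only by being indefinite and by separating frequencies below the Fourier resolution. At lags up to $N/2$, measurement noise limits this gain to the logarithmic factor in Eq.~(\ref{eq:loglaw}). Any larger gain has to come from assumptions about the process.

Several questions remain open. We have located the best constant in Theorem 3 only between $1.45$ and $\pi^2/4\approx2.47$. We do not know whether $\kopt\leq KB$ holds at all lags $1<n\leq N/2$. Finally, the tridiagonal form is unbiased for any choice of frequencies, but its variance is controlled only when they match the process. We have not shown that they can be learned from the same trajectory.

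\appendix

\section{Crowding of frequencies}
\label{sec:crowding}

The first inequality in (\ref{eq:crowding}) is a large sieve estimate, and we follow Gallagher's argument \cite{Gallagher67}. Let $f(\omega)={\bf c}^\T\tilde\e(\omega)$ with $|{\bf c}|=1$, and let $I_q$ be the arc of length $1/N$ centered at $\omega_q$. Then
\begin{equation*}
|f(\omega_q)|^2\leq N\int_{I_q}|f|^2+\int_{I_q}|ff'| .
\end{equation*}
Each point of the circle belongs to at most $Q$ of these arcs. Over the whole circle, $\int|f|^2=2\pi$ and $\int|ff'|\leq\pi L$. Therefore $\sum_q|f(\omega_q)|^2\leq Q(2\pi N+\pi L)\leq10\,QN$. The supremum of the left-hand side over ${\bf c}$ is $L\|\boldsymbol\Gamma\|$.

The second inequality expresses the ill-conditioning of clustered Fourier vectors, which is familiar from super-resolution \cite{Donoho92,Batenkov20}. We may assume $Q\geq2$. Take an arc of length $1/N$ with center $\omega_*$ that contains $Q$ frequencies, and let $m_*$ be the sum of their weights $\lambda_q$. Choose a unit vector ${\bf c}\in{\mathbb C}^N$ such that $f(\omega)={\bf c}^\T\e(\omega)$ vanishes at the other $N-Q$ frequencies and has a zero of order at least $Q-1$ at $\omega_*$. This is possible because there are only $N-1$ linear conditions.

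Since $|f^{(Q-1)}|\leq\sqrt N\,(N/2)^{Q-1}$, Taylor's formula gives $|f|\leq\sqrt N\,4^{1-Q}/(Q-1)!$ on the arc. On the other hand, $|\e(\omega_*)^\T\e_q|\geq N\cos(1/4)$ for every $\omega_q$ in the arc. Equation (\ref{eq:quadrature}) thus implies
\begin{equation*}
\frac1{\|\C^{-1}\|}\leq{\bf c}^\T\C{\bf c}\leq\frac{Nm_*}{16^{Q-1}[(Q-1)!]^2},\qquad
\|\C\|\geq\frac{\e(\omega_*)^\T\C\,\e(\omega_*)}{N}\geq0.9\,Nm_* .
\end{equation*}
It remains to note that $0.9\cdot16^{Q-1}\geq Q^2$ for $Q\geq2$.

\section{Sharpness of the logarithmic factor}
\label{sec:sharp}

We take $n=1$, $\sigma=1$ and $\ve^2=1/\rho\leq1$. Let $k$ be the largest odd integer with $3\leq k\leq N$ and $k^{16k}\leq N\rho$. If there is none, $\Lambda$ is bounded by a universal constant, and the lower bound in (\ref{eq:loglaw}) follows from $\kTA\geq\kopt$. Otherwise $k\geq c\Lambda$, and it suffices to find a process with $\kTA/\kopt\geq3k/16$.

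Let $\C_0$ be generated by $k$ spectral lines of weight $1/k$ at the frequencies $q/(kN)$, $|q|\leq(k-1)/2$, and let $\C=\C_0+\ve^2\boldsymbol\Delta$. Every element of $\C_0$ is at least $\cos(1/2)$, so that
\begin{equation}
\label{eq:TAlarge}
\kTA=2\tr(\C^2)/N^2\geq2\tr(\C_0^2)/N^2\geq3/2 .
\end{equation}

Put $T=\lfloor N/k\rfloor\geq N/(2k)$, and consider the $T$ disjoint subsequences $(v_j,v_{j+T},\ldots,v_{j+(k-1)T})$, $j=1,\ldots,T$. Under $\C_0$, they all have the same $k\times k$ covariance matrix $\C'$. This matrix has the form (\ref{eq:quadrature}), with $k$ equal weights and the frequencies $q\eta$, where $\eta=T/(kN)$ lies between $1/(2k^2)$ and $1/k^2$.

Let $\M'$ be the real part of the matrix given by the tridiagonal construction for $\C'$. By Eq.~(\ref{eq:three}), $\tr((\M'\C')^2)\leq3/k$. Before the real part is taken, this matrix equals $({\bf E}^{-1})^\T\G{\bf E}^{-1}$, where ${\bf E}$ has the columns $\e_q$. The rows of ${\bf E}^{-1}$ are the vectors of Fourier coefficients of the $\ell_q$. Their norms are at most
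\begin{equation*}
\sup|\ell_q|\leq[\sin(\eta/2)]^{1-k}\leq(2\pi k^2)^{k-1}\leq k^{4k-4}.
\end{equation*}
Hence $\|\M'\|\leq3k\cdot k^{8k-8}\leq k^{8k-6}$.

We apply $\M'$ to each subsequence and average the $T$ results. This defines a model-free form whose matrix satisfies $\|\M\|\leq\|\M'\|/T\leq2k^{8k-5}/N$. By convexity, $\tr((\M\C_0)^2)\leq3/k$. The quantity $\tr((\M\C)^2)$ increases with $\C$ in the order of non-negative definite matrices, and $\C\leq\C_0+4\ve^2\I$. Since $\tr\,\C_0=N$, we obtain
\begin{equation*}
\tr((\M\C)^2)\leq\frac3k+(8\ve^2+16\ve^4)N\|\M\|^2
\leq\frac3k+\frac{96\,k^{16k-10}}{N\rho}\leq\frac4k .
\end{equation*}
Thus $\kopt\leq8/k$, and Eq.~(\ref{eq:TAlarge}) completes the proof.

\section{A minorant with non-negative Fourier coefficients}
\label{sec:minorant}

We use Bohman's window \cite{Bohman61}. Restrict $\cos(Lt)$ to $|t|\leq\pi/(2L)$, convolve it with itself, and multiply by $2L/\pi$. With $s=L|t|$, the result is
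\begin{equation*}
\psi(t)=(1-s/\pi)\cos s+\pi^{-1}\sin s\qquad(s\leq\pi),
\end{equation*}
and $\psi$ vanishes on the rest of $[-\pi,\pi]$. The difference $\cos^2(s/2)-\psi$ vanishes at $s=0$ and at $s=\pi$. Its derivative $(1/2-s/\pi)\sin s$ is first positive and then negative, so the difference is non-negative.

The convolution theorem gives the Fourier coefficients
\begin{equation*}
\psi_j=\frac4{\pi^2L}\biggl(\frac{\cos(\pi\xi/2)}{1-\xi^2}\biggr)^2\geq0,\qquad\xi=j/L,
\end{equation*}
with the limiting value at $|\xi|=1$. For $|\xi|\leq1$, the product formula for the cosine yields
\begin{equation*}
\frac{\cos(\pi\xi/2)}{1-\xi^2}=\prod_{l\geq1}\biggl(1-\frac{\xi^2}{(2l+1)^2}\biggr)
\geq1-\Bigl(\frac{\pi^2}8-1\Bigr)\xi^2\geq1-\frac{\xi^2}4 .
\end{equation*}
The square of the last expression is at least $1-|\xi|$, which proves Eq.~(\ref{eq:psi}).

\end{document}
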